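# Minimax Regret of Starved and Standard Linear Bandits on $\ell_p$ Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a starved linear bandit, the return is observed only when the arm is drawn from a distribution fixed in advance. Bubeck, Cohen and Li showed that this model does not admit square-root regret on the $\ell_p$ ball for $p>2$, but its minimax regret has remained undetermined. We show that, up to logarithmic factors, it equals $\min\{n,\ d^{1/p}n^{1/q},\ (dn)^{2/(2+q)}\}$, where $d$ is the dimension, $n$ is the number of time steps and $1/p+1/q=1$. The rate is attained against adversarial rewards by forced exploration of a basis, combined with a smoothed greedy arm. We also determine the minimax regret of the standard adversarial linear bandit on these balls for every $d$ and $n$: it is the minimum of the same three terms and $d\sqrt n$. The rate $d\sqrt n$ therefore sets in only at $n\approx d^{2p/(p-2)}$. Before that horizon, forced exploration is nearly optimal even when every return is observed.

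## I. Introduction

A bandit problem asks a decision maker to collect reward while learning from the outcomes of its own choices [1]. In the adversarial linear bandit [2], [3], the arms form a subset of $\mathbb R^d$, and the reward at each time step is an arbitrary bounded linear function of the arm. The shape of the decision set affects the regret, and the $\ell_p$ balls are the standard family on which this effect is studied.

In some applications, usable feedback comes only from a randomized experiment whose design is fixed beforehand. For example, outcomes may be recorded only for patients enrolled in a trial. The decision maker can choose how often to run the experiment but cannot change it. Bubeck, Cohen and Li [4] call this the *starved* bandit. They showed that square-root regret remains possible on the $\ell_p$ ball for $1<p\le2$ and is impossible for $p>2$. To our knowledge, no matching upper and lower bounds are known for $p>2$.

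Our starting point is the work of Kang and Tay [5] on stochastic linear bandits with an unobserved projection reward. Their strategy pulls a random basis arm with probability $\epsilon_t$ and is otherwise greedy. Its estimation error is controlled through the forced pulls alone. The loss of the greedy arm is linear in that error on a general compact set and quadratic on a curved set, which gives the rates $n^{2/3}$ and $\sqrt n$.

This argument needs no information from the greedy pulls, so it is suited to the starved model. On the $\ell_p$ ball, for a fixed parameter of unit norm, the greedy loss is at most of the order of the $q$-th power of the $\ell_q$ estimation error. With $N$ forced pulls, this suggests a regret of
$$N+n\,d\,N^{-q/2},$$
whose minimum is of order $(dn)^{2/(2+q)}$. In this paper, we prove that this rate is achievable for arbitrary reward sequences. We also prove that, over a polynomially long range of horizons, observing every return does not improve it.

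### A. Related Work

The relevant literature concerns either forced exploration or adversarial bandits on norm balls.

Forced exploration on curved sets goes back to [6]. Reference [7] obtains $\tilde O(\sqrt n)$ regret in stochastic linear partial monitoring under positive curvature, and points out the connection to starved bandits. For $p>2$, the construction in [4] gives a starved lower bound of order $d^{q/(2+q)}n^{2/(2+q)}$. The exponent of $n$ in our long-horizon lower bound is thus due to [4]. We show that this exponent is attainable and that the dependence on $d$ is polynomially larger. In sparse stochastic linear bandits, forced exploration is known to be optimal at moderate horizons [8]. Our result has a similar form and involves no sparsity assumption.

With standard bandit feedback, $\tilde O(d\sqrt n)$ regret is achievable on every compact set [3]. This improves to $\tilde O(\sqrt{dn})$ on the Euclidean ball [3] and on $\ell_p$ balls with $p\le2$ [4]. For horizons that are large relative to $d$, lower bounds of order $d\sqrt n$ hold on the cylinder and the cube [9] and on $\ell_p$ balls with $p>2$ [4]. Reference [10] gives $\tilde O(d^{1/p}n^{1/q})$ regret on uniformly convex sets of degree $p$. Reference [11] discusses this bound for $\ell_p$ balls and shows that the regret is linear in high dimension. Our strategy recovers the rate of [10], and we do not claim that upper bound as new.

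We borrow three techniques. Exploring with a probability given by the distance to the boundary is from [3], [4]. Hiding information behind one noisy and valuable coordinate is from [9], [4]. Bounding a Bayes risk by the trace of the Fisher information follows the approach of [12], [13].

### B. Our Contributions

For $2<p\le\infty$, define
$$S(d,n)=\min\left\{n,\ d^{1/p}n^{1/q},\ (dn)^{2/(2+q)}\right\},\qquad B(d,n)=\min\left\{S(d,n),\ d\sqrt n\right\}.\tag{1}$$
We prove that, up to logarithmic factors, the minimax regret is $S(d,n)$ in the starved model and $B(d,n)$ in the standard model. The regimes are as follows.

| Horizon | Starved | Standard |
|---|---|---|
| $n\le d$ | $n$ | $n$ |
| $d\le n\le d^{1+q}$ | $d^{1/p}n^{1/q}$ | $d^{1/p}n^{1/q}$ |
| $d^{1+q}\le n\le d^{2q/(2-q)}$ | $(dn)^{2/(2+q)}$ | $(dn)^{2/(2+q)}$ |
| $n\ge d^{2q/(2-q)}$ | $(dn)^{2/(2+q)}$ | $d\sqrt n$ |

For finite $p$, the last threshold equals $d^{2p/(p-2)}$. The third row improves polynomially on the previous upper bounds for the standard model. For instance, when $p=3$ and $n=d^4$, the bounds of [3] and [10] both give $d^3$, whereas the minimax rate is $d^{20/7}$. Our lower bounds also show that the rate of [10] is optimal throughout the second row.

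Section II defines the two models. Section III gives the strategy and its analysis, Section IV proves the lower bounds, and Section V concludes.

*Notations:* We write $\mathbb B_p$ for the unit $\ell_p$ ball in $\mathbb R^d$ and $\mathbf e_i$ for the standard basis vectors. The symbols $c$ and $C$ denote positive constants that depend only on $p$ and may change between occurrences. The notation $\tilde O$ hides logarithmic factors. Logarithms are natural, and $L=\log(2d)$.

## II. System Model

Let $d\ge2$, $n\ge1$, $2<p\le\infty$ and $1/p+1/q=1$. At time step $t$, the decision maker chooses an arm $X_t\in\mathbb B_p$ and earns the return $r_t=\langle X_t,\theta_t\rangle$.

**Assumption 1.** The unknown vectors $\theta_1,\dots,\theta_n$ are fixed before the interaction and satisfy $\|\theta_t\|_q\le1$.

The norm condition says exactly that every arm has return in $[-1,1]$. The cumulative regret is
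$$R(n)=\max_{\mathbf u\in\mathbb B_p}\ \mathbb E\sum_{t=1}^n\langle\mathbf u-X_t,\theta_t\rangle .$$

In the *standard model*, $r_t$ is observed at every step. In the *starved model* [4], a strategy specifies a distribution $\mu$ on $\mathbb B_p$ at the outset. At each step, it first decides whether to explore, using its past observations and possibly randomization. If it explores, it draws $X_t\sim\mu$ and observes $r_t$. Otherwise it plays any arm and observes nothing.

Let $\mathcal R_{\rm s}(d,n)$ and $\mathcal R_{\rm b}(d,n)$ be the minimax values of $R(n)$ in the starved and standard models, respectively. A starved strategy can be run in the standard model, so $\mathcal R_{\rm b}\le\mathcal R_{\rm s}$. Always playing $\mathbf 0$ shows that $\mathcal R_{\rm s}\le n$. We assume $p<\infty$ until Section IV-C.

## III. Strategy and Regret Analysis

### A. Smoothed Greedy Strategy

For an estimate $\Theta$ of the cumulative reward vector, the greedy arm has coordinates $\operatorname{sign}(\Theta_i)(|\Theta_i|/\|\Theta\|_q)^{q-1}$. Since $q<2$, this map is not Lipschitz where a coordinate vanishes, so we smooth it. Both the amount of smoothing and the exploration probability depend on a scale $\lambda$, which plays the role of $\|\Theta\|_q$.

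Fix a hyperparameter $0<\alpha\le n/(2p)$. For $\lambda\ge\alpha$, let
$$\epsilon(\lambda)=\frac{\alpha}{\min\{\lambda,n\}},\qquad s(\lambda)=\Big(\frac\alpha d\Big)^{1/q}\lambda^{1/p},$$
and define the vector $\mathbf w(\lambda,\Theta)$ by
$$w_i(\lambda,\Theta)=\lambda^{1-q}\,\Theta_i\,\big(s(\lambda)^2+\Theta_i^2\big)^{q/2-1}.$$
The scale is determined by the scalar equation
$$1-p\,\epsilon(\lambda)-\frac{\langle\mathbf w(\lambda,\Theta),\Theta\rangle}{\lambda}=0.\tag{2}$$
The left-hand side is continuous and nondecreasing in $\lambda$. It is negative at $\lambda=\alpha$ and tends to $1-p\alpha/n>0$ as $\lambda\to\infty$. A smallest root therefore exists.

We call the resulting strategy Smoothed Adaptive Greedy with forced Exploration (SAGE). Its exploration distribution $\mu$ is uniform on the $2d$ signed basis vectors.

**Algorithm 1: SAGE**

Set $\Theta_0=\mathbf 0$. For $t=1,\dots,n$:

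1. Let $\lambda_t$ be the smallest root of (2) with $\Theta=\Theta_{t-1}$. Set $\epsilon_t=\epsilon(\lambda_t)$ and $\mathbf w_t=\mathbf w(\lambda_t,\Theta_{t-1})$.
2. With probability $\epsilon_t$, draw $X_t\sim\mu$, observe $r_t$, and set $\hat\theta_t=(d/\epsilon_t)\,r_tX_t$.
3. Otherwise, play $X_t=\mathbf w_t/(1-\epsilon_t)$ and set $\hat\theta_t=\mathbf 0$.
4. Set $\Theta_t=\Theta_{t-1}+\hat\theta_t$.

The arm in step 3 is feasible. Indeed, $|w_i|\le(|\Theta_i|/\lambda)^{q-1}$ and $(p-1)(q-1)=1$, so $|w_i|^p\le w_i\Theta_i/\lambda$. Hence (2) gives
$$\|\mathbf w_t\|_p^p\le1-p\epsilon_t\le(1-\epsilon_t)^p .$$
In particular, $\epsilon_t\le1/p$. The strategy uses $O(d)$ memory, and each evaluation of the left-hand side of (2) takes $O(d)$ operations.

### B. Regret Analysis

**Theorem 1.** Under Assumption 1, for $2<p<\infty$ and $0<\alpha\le n/(2p)$, SAGE satisfies
$$R(n)\le\alpha\Big(p+1+\log\frac n\alpha\Big)+\min\left\{2p\,n\Big(\frac d\alpha\Big)^{q-1},\ \Big(\frac{dn}\alpha\Big)^{2/q}\right\}.\tag{3}$$
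Consequently, $\mathcal R_{\rm s}(d,n)\le(3p+1+\log n)\,S(d,n)$.

*Proof:* Let $h(\lambda)=\int_\alpha^\lambda\epsilon(v)\,\mathrm dv$, and define
$$F(\lambda,\Theta)=\frac\lambda p-h(\lambda)+\frac{\lambda^{1-q}}q\sum_{i=1}^d\big(s(\lambda)^2+\Theta_i^2\big)^{q/2},\qquad\Phi(\Theta)=\min_{\lambda\ge\alpha}F(\lambda,\Theta).$$
Then $\nabla_\Theta F=\mathbf w$. Since
$$\lambda^{1-q}s(\lambda)^q=\alpha/d,\tag{4}$$
the last term of $F$ equals $\frac{\alpha}{qd}\sum_i(1+\Theta_i^2/s(\lambda)^2)^{q/2}$. Using $s'/s=1/(p\lambda)$, we find that $p\,\partial_\lambda F$ is the left-hand side of (2). Thus $F$ is convex in $\lambda$, and $\Phi(\Theta_{t-1})=F(\lambda_t,\Theta_{t-1})$.

We first bound the increments of $\Phi$. For $s>0$, the function $\psi(u)=(s^2+u^2)^{q/2}/q$ satisfies
$$0\le\psi''(u)\le(s^2+u^2)^{q/2-1}\le\min\{s^{q-2},|u|^{q-2}\}.$$
The integral of $|u|^{q-2}$ over an interval of length $y$ is at most $2(y/2)^{q-1}/(q-1)\le2p\,y^{q-1}$. It follows that
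$$\psi(u+v)-\psi(u)-\psi'(u)v\le\min\{2p|v|^q,\ s^{q-2}v^2\}.$$
Apply this to each coordinate with $s=s_t:=s(\lambda_t)$, and use $\Phi(\Theta_t)\le F(\lambda_t,\Theta_t)$. We obtain
$$\Phi(\Theta_t)-\Phi(\Theta_{t-1})\le\langle\mathbf w_t,\hat\theta_t\rangle+\lambda_t^{1-q}\min\left\{2p\|\hat\theta_t\|_q^q,\ s_t^{q-2}\|\hat\theta_t\|_2^2\right\}.\tag{5}$$

Let $\mathbb E_t$ denote expectation given the first $t-1$ steps. By construction, $\mathbb E_t\hat\theta_t=\theta_t$ and $\mathbb E_tX_t=\mathbf w_t$. The first term on the right of (5) therefore has the same expectation as $r_t$. For $m\in\{q,2\}$,
$$\mathbb E_t\|\hat\theta_t\|_m^m=(d/\epsilon_t)^{m-1}\|\theta_t\|_m^m\le(d/\epsilon_t)^{m-1}.$$
Since $\epsilon_t\ge\alpha/\lambda_t$, we have
$$\lambda_t^{1-q}(d/\epsilon_t)^{q-1}\le(d/\alpha)^{q-1}.$$
By (4), we also have
$$\lambda_t^{1-q}s_t^{q-2}\frac d{\epsilon_t}=\frac{\min\{\lambda_t,n\}}{s_t^2}=\Big(\frac d\alpha\Big)^{2/q}\frac{\min\{\lambda_t,n\}}{\lambda_t^{2/p}}\le\Big(\frac d\alpha\Big)^{2/q}n^{1-2/p}.$$
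Neither bound depends on $\lambda_t$. Let $\Gamma$ be the minimum appearing in (3). Summing (5), and using $2-2/p=2/q$ and $\Phi(\mathbf 0)\le F(\alpha,\mathbf 0)=\alpha$, gives
$$\mathbb E\,\Phi(\Theta_n)\le\alpha+\mathbb E\sum_{t=1}^nr_t+\Gamma.\tag{6}$$

We next bound $\Phi$ from below. Fix $\mathbf u\in\mathbb B_p$ and let $\kappa=(1-p\alpha/n)^{1/p}$. By Young's inequality,
$$\kappa\langle\mathbf u,\Theta\rangle\le\frac{\lambda\kappa^p}p+\frac{\lambda^{1-q}}q\|\Theta\|_q^q=\frac\lambda p-\frac{\alpha\lambda}n+\frac{\lambda^{1-q}}q\|\Theta\|_q^q.$$
Moreover, $h(\lambda)\le\alpha\log(n/\alpha)+\alpha\lambda/n$ for all $\lambda\ge\alpha$. Hence
$$\Phi(\Theta)\ge\kappa\langle\mathbf u,\Theta\rangle-\alpha\log(n/\alpha).\tag{7}$$
Now $\mathbb E\Theta_n=\sum_t\theta_t$, and $(1-\kappa)\sum_t\langle\mathbf u,\theta_t\rangle\le(1-\kappa^p)n=p\alpha$. Combining these facts with (6) and (7) proves (3).

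For the last claim, take $\alpha=\min\{d^{1/p}n^{1/q},(dn)^{2/(2+q)}\}\ge1$. If $\alpha>n/(2p)$, playing $\mathbf 0$ has regret at most $n\le2pS(d,n)$. Otherwise $\alpha=S(d,n)$, and either $n(d/\alpha)^{q-1}=\alpha$ or $(dn/\alpha)^{2/q}=\alpha$. In both cases $\Gamma\le2p\alpha$. ∎

## IV. Lower Bounds

### A. Reward Distributions and Their Information

Under Assumption 1, noise spread evenly over all coordinates can have magnitude only $d^{-1/q}$. We instead place the signal and most of its noise on one randomly chosen block of coordinates. A random amplitude and a small dense noise make it hard to tell from the return which block was chosen.

Index the coordinates by $0,\dots,d-1$. Choose positive integers $k,b$ with $D:=kb\le d-1$, and divide $\{1,\dots,D\}$ into $k$ blocks of size $b$. For $\mathbf v\in\mathbb R^D$, let $\mathbf v_{(i)}$ agree with $\mathbf v$ on block $i$ and vanish elsewhere, with $\mathbf v_{(i)}=\mathbf 0$ for $i>k$.

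Let $\varphi$ be the density on $[-1,1]$ proportional to $(1-v^2)^p$. It is continuously differentiable on $\mathbb R$, and on $(-1,1)$ it satisfies
$$\varphi(v)\ge c(1-|v|)^p,\qquad|\varphi'(v)|\le C(1-|v|)^{p-1}.\tag{8}$$
In particular, $I_\varphi:=\int\varphi'^2/\varphi\le C$.

Fix $a\in[0,1]$, $\delta\in(0,1]$ and $\sigma\in\{-1,1\}$. A hidden vector $\xi$ is drawn once, uniformly from $[-1,1]^D$. At every time step, draw the following variables afresh and independently:

- $V_0$ and the coordinates of $V\in\mathbb R^D$, each with density $\varphi$;
- $U$ uniform on $[-1,1]^D$;
- $W$ uniform on $[0,1]$;
- $J$ uniform on $\{1,\dots,2k\}$.

Define $\theta_t$ by
$$5\theta_t=(\sigma a+V_0)\mathbf e_0+W\,b^{-1/q}(\delta\xi+V)_{(J)}+U/D.\tag{9}$$
The three terms have $\ell_q$ norm at most $2$, $2$ and $1$, so every realization satisfies Assumption 1. Given $\xi$, the vectors $\theta_t$ are i.i.d., with
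$$5\,\mathbb E[\theta_t\mid\xi]=\sigma a\,\mathbf e_0+\gamma\xi,\qquad\gamma:=\frac{\delta\,b^{-1/q}}{4k}.\tag{10}$$

For an arm $\mathbf x$, write $\mathbf z=(x_1,\dots,x_D)$. If $\mathbf z=\mathbf 0$, the law of the return does not depend on $\xi$, and we set $I(\mathbf x,\xi)=0$. Otherwise, the return has a density $f_\xi(\cdot\mid\mathbf x)$, and we define the trace of its Fisher information as
$$I(\mathbf x,\xi)=\sum_{j=1}^D\int\frac{(\partial_jf_\xi(y\mid\mathbf x))^2}{f_\xi(y\mid\mathbf x)}\,\mathrm dy,\qquad\partial_j=\frac{\partial}{\partial\xi_j},$$
with $0/0=0$.

The usual regularity conditions hold. Because of $U$, the conditional density of the return given $\delta\xi+V$ is bounded. The density $f_\xi$ is its integral against a translate of a compactly supported $C^1$ density. Hence $f_\xi$ is $C^1$ in $\xi$, and its score has mean zero. We will use the standard fact that adding independent noise, whose law does not depend on $\xi$, cannot increase Fisher information.

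**Lemma 1.** Let $\mathbf x\in\mathbb B_p$ and $\xi\in[-1,1]^D$.

(a) We have $I(\mathbf x,\xi)\le C\delta^2L/k$.

(b) If $b=1$ and $|x_0|\ge1/2$, then
$$I(\mathbf x,\xi)\le C\delta^2\left(\frac{\|\mathbf z\|_2^2}{D^2}+\frac{\|\mathbf z\|_p^p}{D}\right).$$

*Proof:* Assume $\mathbf z\ne\mathbf 0$, and let $A_i=b^{-1/q}\langle\mathbf z_{(i)},\delta\xi+V\rangle$. Five times the return equals
$$x_0(\sigma a+V_0)+WA_J+\langle\mathbf z,U\rangle/D.$$

(a) Let $M=\|\mathbf z\|_\infty=|z_{j^*}|$. After removing independent noise, it suffices to bound the information in $WA_J+z_{j^*}U_{j^*}/D$. Let $K(y\mid A)$ be the density of this variable given $A_J=A$. We always have $|A_J|\le2DM$.

The uniform noise gives $K(y\mid A)\le D/(2M)$. For $A\neq 0$, the density of $WA$ at $v\ne0$ is at most $1/|v|$. Therefore $K(y\mid A)\le\bar K(y)$ for all $|A|\le2DM$, where
$$\bar K(y)=\begin{cases}D/(2M),&|y|\le2M/D,\\ 2/|y|,&2M/D<|y|\le3DM,\\ 0,&\text{otherwise.}\end{cases}$$
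This envelope satisfies $\int\bar K=2+4\log(3D^2/2)\le8L$.

The density of the reduced observation is
$$f=\frac12K(\cdot\mid0)+\frac1{2k}\sum_{i=1}^kg_i,\qquad g_i(y)=\mathbb E\,K(y\mid A_i).$$
Let $j$ belong to block $i$. If $\mathbf z_{(i)}=\mathbf 0$, then $\partial_jg_i=0$. Otherwise, increasing $\xi_j$ by $\eta$ has the same effect on $A_i$ as translating $V$ by $\eta\delta z_j\mathbf z_{(i)}/\|\mathbf z_{(i)}\|_2^2$. Differentiating the density of $V$ gives
$$\partial_jg_i(y)=\mathbb E[K(y\mid A_i)Z_j],\qquad Z_j=-\frac{\delta z_j}{\|\mathbf z_{(i)}\|_2^2}\sum_{l\in\text{block }i}z_l\frac{\varphi'(V_l)}{\varphi(V_l)}.$$
The summands are independent with mean zero, so $\mathbb EZ_j^2=\delta^2I_\varphi z_j^2/\|\mathbf z_{(i)}\|_2^2$. By the Cauchy–Schwarz inequality, $(\partial_jg_i)^2\le g_i\bar K\,\mathbb EZ_j^2$. Summing within each block and then over the blocks, we obtain
$$\sum_{j=1}^D(\partial_jf)^2\le\frac{\delta^2I_\varphi\bar K}{4k^2}\sum_{i=1}^kg_i\le\frac{\delta^2I_\varphi}{2k}\,\bar Kf.$$
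Dividing by $f$ and integrating proves (a).

(b) Here $k=D$. After removing the noise from $U$, subtracting $x_0\sigma a$ and dividing by $x_0$, the observation has density
$$f=\frac\varphi2+\frac1{2D}\sum_{j=1}^Dg_j,\qquad g_j(y)=\mathbb E\,\varphi(y-H_j),\qquad H_j=\frac{Wz_j(\delta\xi_j+V_j)}{x_0}.$$
Let $\tau_j=4|z_j|$. Then $|H_j|\le\tau_j$ and $|\partial_jg_j(y)|\le\delta\tau_j\,\mathbb E|\varphi'(y-H_j)|$.

If $|y|\le1-\tau_j$, then $1-|y-H_j|\le2(1-|y|)$. Using (8) and $f\ge\varphi/2$, we get
$$\int_{|y|\le1-\tau_j}\frac{(\partial_jf)^2}f\le\frac{C\delta^2\tau_j^2}{D^2}\int_{-1}^1(1-|y|)^{p-2}\,\mathrm dy\le\frac{C\delta^2z_j^2}{D^2}.$$

If $|y|>1-\tau_j$, then $|y-H_j|>1-2\tau_j$. Here we use $f\ge g_j/(2D)$ and the Cauchy–Schwarz bound
$$(\partial_jg_j(y))^2\le\delta^2\tau_j^2\,g_j(y)\,\mathbb E\big[(\varphi'^2/\varphi)(y-H_j)\big].$$
Together with (8), these give
$$\int_{|y|>1-\tau_j}\frac{(\partial_jf)^2}f\le\frac{\delta^2\tau_j^2}{2D}\int_{|v|>1-2\tau_j}\frac{\varphi'^2}\varphi\le\frac{C\delta^2\tau_j^{p+1}}D\le\frac{C\delta^2|z_j|^p}D.$$
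Summing both estimates over $j$ proves (b). ∎

Now fix a strategy in either model. Let $\mathcal T$ be the set of steps at which it observes the return. Let $\hat\xi$ be the conditional mean of $\xi$ given the complete history, which consists of all exploration decisions, arms and observed returns. Define
$$\bar I=\mathbb E\sum_{t\in\mathcal T}I(X_t,\xi).$$

**Lemma 2.** We have $\mathbb E\|\hat\xi\|_2^2\le\bar I$.

*Proof:* With respect to a measure $\nu$ that does not depend on $\xi$, the history has likelihood $\ell_\xi=\prod_tf_\xi(r_t\mid X_t)$. The product runs over the observed steps with $\mathbf z\ne\mathbf 0$. Let $\mathcal I_j(\xi)=\int(\partial_j\ell_\xi)^2/\ell_\xi\,\mathrm d\nu$. The scores of successive steps are martingale differences, and they are square integrable by Lemma 1. Hence $\sum_j\mathbb E\,\mathcal I_j(\xi)=\bar I$.

Let $\pi$ be the prior, let $\bar\ell=\int\ell_\xi\,\mathrm d\pi$, and let $\xi'$ be $\xi$ with the sign of coordinate $j$ reversed. By symmetry,
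$$\bar\ell\,\hat\xi_j=\frac12\int\xi_j(\ell_\xi-\ell_{\xi'})\,\mathrm d\pi.$$
Since $|\xi_j|\le1$ and $\int(\sqrt{\ell_\xi}+\sqrt{\ell_{\xi'}})^2\,\mathrm d\pi\le4\bar\ell$, the Cauchy–Schwarz inequality gives
$$\bar\ell\,\hat\xi_j^2\le\int\big(\sqrt{\ell_\xi}-\sqrt{\ell_{\xi'}}\big)^2\,\mathrm d\pi.$$
The segment from $\xi'$ to $\xi$ has length at most $2$. Integrating $\partial_j\sqrt\ell$ along it and applying the Cauchy–Schwarz inequality again, we have
$$\int\big(\sqrt{\ell_\xi}-\sqrt{\ell_{\xi'}}\big)^2\,\mathrm d\nu\le\frac12\int_{-1}^1\mathcal I_j(\xi_1,\dots,\xi_{j-1},v,\xi_{j+1},\dots,\xi_D)\,\mathrm dv.$$
Therefore $\mathbb E\hat\xi_j^2\le\mathbb E\,\mathcal I_j(\xi)$, and the claim follows by summing over $j$. ∎

### B. Regret Lower Bounds

**Theorem 2.** For $2<p<\infty$, $d\ge2$ and $n\ge1$,
$$\mathcal R_{\rm s}(d,n)\ge\frac{c\,S(d,n)}{\sqrt L},\qquad\mathcal R_{\rm b}(d,n)\ge\frac{c\,B(d,n)}{\sqrt L}.$$

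*Proof:* For any comparator $\mathbf u(\xi)\in\mathbb B_p$, the worst-case regret of a strategy is at least
$$\bar R:=\mathbb E\sum_{t=1}^n\langle\mathbf u(\xi)-X_t,\theta_t\rangle,$$
where the rewards follow (9). Given $\xi$, the vector $\theta_t$ is independent of $X_t$, so it may be replaced by its mean (10). Let $x_{t,0}$ be coordinate $0$ of $X_t$, and let $\mathbf z_t$ consist of its coordinates $1,\dots,D$. Since $X_t$ is part of the history,
$$\mathbb E\langle\mathbf z_t,\xi\rangle=\mathbb E\langle\mathbf z_t,\hat\xi\rangle.\tag{11}$$
Below, $c_0\in(0,1]$ is a sufficiently small constant depending only on $p$.

*1) Short horizons, $n\le d^2$.* Choose
$$a=0,\qquad k=\min\{\lceil n/d\rceil,d-1\},\qquad b=\lfloor(d-1)/k\rfloor,\qquad\delta=c_0/\sqrt L.$$
Then $D\ge d/4$ and $n/(2d)\le k\le2\max\{1,n/d\}$. By Lemma 1(a), in either model,
$$\bar I\le Cc_0^2\,n/k\le D/16.$$
Hölder's inequality, (11) and Lemma 2 now give
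$$\mathbb E\langle\mathbf z_t,\xi\rangle\le\mathbb E\|\hat\xi\|_q\le D^{1/q-1/2}\bar I^{1/2}\le D^{1/q}/4.$$
The comparator $\mathbf u=D^{-1/p}\operatorname{sign}(\xi)$ has $\mathbb E\langle\mathbf u,\xi\rangle=D^{1/q}/2$. Thus
$$5\bar R\ge\frac{n\gamma D^{1/q}}4=\frac{n\delta k^{-1/p}}{16}\ge\frac c{\sqrt L}\min\{n,d^{1/p}n^{1/q}\},$$
which proves both claims in this range.

*2) Long horizons, $n>d^2$.* Take $b=1$ and $k=D=d-1$. Let $T=S(D,n)$ in the starved model and $T=B(D,n)$ in the standard model. Since $D\ge d/2$, it suffices to prove $\bar R\ge cT/\sqrt L$. Set
$$\rho=\max\left\{\frac Tn,\ \Big(\frac T{nD}\Big)^{1/p}\right\},\qquad\delta=\frac{c_0T}{n\rho\sqrt L},\qquad a=\frac{c_0T}{16\,nD\rho^p\sqrt L}.$$
The two terms defining $\rho$ ensure that $\delta\le1$ and $a\le1$, respectively. Also, $\gamma=\delta/(4D)=4a\rho^{p-1}$.

We claim that
$$D\rho^p\le1,\qquad T^2\rho^{p-2}\le nD.\tag{12}$$
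The first inequality holds because $T\le n$ and $(T/n)^p\le D/n\le1/D$. If $\rho=T/n$, the second is equivalent to $T\le D^{1/p}n^{1/q}$. If $\rho^p=T/(nD)$, it is equivalent to $T\le(nD)^{(2p-2)/(3p-2)}=(nD)^{2/(2+q)}$. Both conditions hold by (1).

Define
$$\Delta_t=1-\sigma x_{t,0},\qquad Q=\mathbb E\sum_{t=1}^n\Delta_t,\qquad G=nD\rho^p.$$
Since $|x_{t,0}|\le(1-\|\mathbf z_t\|_p^p)^{1/p}$, we have
$$\Delta_t\ge\|\mathbf z_t\|_p^p/p.\tag{13}$$

By (12), the comparator $\mathbf u=\big(\sigma(1-D\rho^p)^{1/p},\ \rho\operatorname{sign}(\xi)\big)$ is well defined and belongs to $\mathbb B_p$. Five times its expected return is at least
$$a-aD\rho^p+\gamma\rho D/2=a+aD\rho^p.$$
For the decision maker, the corresponding quantity is $a-a\,\mathbb E\Delta_t+\gamma\,\mathbb E\langle\mathbf z_t,\hat\xi\rangle$. Young's inequality, (13) and $|\hat\xi_j|\le1$ give
$$\gamma\langle\mathbf z_t,\hat\xi\rangle=\frac a2\langle\mathbf z_t,8\rho^{p-1}\hat\xi\rangle\le\frac a2\Delta_t+32a\rho^p\|\hat\xi\|_1.$$
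Therefore,
$$5\bar R\ge aG\left(1-\frac{32\,\mathbb E\|\hat\xi\|_1}D\right)+\frac{aQ}2.\tag{14}$$
If $Q\ge64G$, then $\|\hat\xi\|_1\le D$ shows that $5\bar R\ge aG$.

Suppose instead that $Q<64G$. We show that $\bar I\le Cc_0^2D$ in each model.

In the starved model, choose $\sigma$ so that $\sigma\int x_0\,\mathrm d\mu\le0$. Each exploration then has conditional expected $\Delta_t$ at least $1$, so $\mathbb E|\mathcal T|\le Q$. By Lemma 1(a) and (12),
$$\bar I\le\frac{C\delta^2LQ}D\le C\delta^2Ln\rho^p=\frac{Cc_0^2T^2\rho^{p-2}}n\le Cc_0^2D.\tag{15}$$

In the standard model, take $\sigma=1$. If $|x_{t,0}|<1/2$, then $\Delta_t>1/2$ and we apply Lemma 1(a). Otherwise we apply Lemma 1(b), together with (13) and the inequality $z^2\le\rho^2+\rho^{2-p}|z|^p$. In both cases,
$$I(X_t,\xi)\le C\delta^2\left[\frac{\rho^2}D+\Big(\frac{\rho^{2-p}}{D^2}+\frac LD\Big)\Delta_t\right].$$
Summing over $t$ and using $Q<64G$ yields
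$$\bar I\le\frac{C\delta^2n\rho^2}D+C\delta^2Ln\rho^p.$$
The second term is bounded as in (15). The first is at most $Cc_0^2T^2/(nD)\le Cc_0^2D$, because $T\le D\sqrt n$ in this model.

For small enough $c_0$, we therefore have $\bar I\le D/64^2$. Lemma 2 gives $\mathbb E\|\hat\xi\|_1\le\sqrt{D\bar I}\le D/64$, and (14) gives $5\bar R\ge aG/2$. Since $aG=c_0T/(16\sqrt L)$, the theorem follows. ∎

### C. The Cube and the Minimax Rates

When $p=\infty$ and $q=1$, the rates in (1) reduce to $S=\min\{n,(dn)^{2/3}\}$ and $B=\min\{n,d\sqrt n\}$.

**Theorem 3.** For $p=\infty$, we have $\mathcal R_{\rm s}(d,n)\le2S(d,n)$, and both lower bounds of Theorem 2 hold.

*Proof:* For the upper bound, play $\mathbf 0$ if $n\le d^2$. Otherwise, explore as in Algorithm 1 with the constant probability $\epsilon=(d^2/n)^{1/3}$. On the other steps, play the iterate $\mathbf w_t$ of projected gradient ascent on the cube, run on the estimates $\hat\theta_t$ from $\mathbf w_1=\mathbf 0$ with step size $\eta=\sqrt{\epsilon/n}$. The standard bound [14] is
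$$\sum_t\langle\mathbf u-\mathbf w_t,\hat\theta_t\rangle\le\frac{\|\mathbf u\|_2^2}{2\eta}+\frac\eta2\sum_t\|\hat\theta_t\|_2^2.$$
Its right-hand side has expectation at most $d\sqrt{n/\epsilon}$. Since $\mathbb E_tX_t=(1-\epsilon)\mathbf w_t$, exploration adds at most $\epsilon n$. The total is $2(dn)^{2/3}$.

For the lower bounds, use (9) with $\varphi(v)\propto(1-v^2)^2$ on $[-1,1]$. The proofs of Lemma 1(a), Lemma 2 and the short-horizon case are unchanged.

For $n>d^2$, take $b=1$, $k=D=d-1$ and $a=1$, with $\sigma$ and $Q$ as before. The comparator $(\sigma,\operatorname{sign}(\xi))$ gives
$$5\bar R\ge Q+n\gamma\big(D/2-\mathbb E\|\hat\xi\|_1\big).\tag{16}$$
Both terms are nonnegative, the second by Jensen's inequality. Let $N=n$ in the standard model and $N=(Dn)^{2/3}$ in the starved model. Then $N\ge D^2$, so we may take $\delta=c_0D/\sqrt{NL}\le1$.

In the starved model, if $Q\ge N$, then (16) proves the claim. In all remaining cases $\mathbb E|\mathcal T|\le N$, so Lemma 1(a) gives $\bar I\le Cc_0^2D\le D/16$. By Lemma 2 and (16),
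$$5\bar R\ge\frac{n\gamma D}4=\frac{c_0\,nD}{16\sqrt{NL}}.$$
Substituting the two values of $N$ proves the two bounds. ∎

**Corollary 1.** For every $2<p\le\infty$, $d\ge2$ and $n\ge1$,
$$\frac{c\,S(d,n)}{\sqrt{\log(2d)}}\le\mathcal R_{\rm s}(d,n)\le C\,S(d,n)\log(2n),$$
$$\frac{c\,B(d,n)}{\sqrt{\log(2d)}}\le\mathcal R_{\rm b}(d,n)\le C\,B(d,n)\log(2n).$$

*Proof:* By [3], the standard model admits regret $O(d\sqrt{n\log(2n)})$ on any compact set of arms in $\mathbb R^d$ whose returns lie in $[-1,1]$. Combine this with $\mathcal R_{\rm b}\le\mathcal R_{\rm s}$ and Theorems 1–3. ∎

## V. Conclusion

We have determined, up to logarithmic factors, the minimax regret of starved and standard linear bandits on $\ell_p$ balls with $p>2$, for all dimensions and horizons. Forced exploration of a basis with a smoothed greedy arm is nearly optimal in the starved model. It is also nearly optimal in the standard model until $n\approx d^{2p/(p-2)}$. The lower bounds use i.i.d. reward vectors, so arbitrary sequences are at most logarithmically harder than i.i.d. ones under the same norm constraint.

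The exact logarithmic factors remain open, and our guarantees concern expected regret only. It would be useful to obtain high-probability bounds, and to identify the geometric quantity that determines how long forced exploration stays optimal on a general convex body.
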